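\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm,amssymb}

\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Col}{\mathcal{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\tr}{\mathtt{t}}
\newcommand{\fa}{\mathtt{f}}
\newcommand{\In}{\mathsf{in}}
\newcommand{\Out}{\mathsf{out}}
\newcommand{\All}{\mathsf{All}}
\newcommand{\Some}{\mathsf{Some}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{Output commitment versus unique tracings: an exponential gap in combinatorial filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Output commitment versus unique tracings}
\institute{}
\maketitle

\begin{abstract}
A nondeterministic filter is string single-output when all tracings of a string agree on its output. We ask whether such a filter needs its many tracings, and show that it can. Over a fixed alphabet, there are $n$-state string single-output filters for which every output simulator with subexponentially many tracings has $2^{\Omega(n)}$ states. This rests on a theorem about automata. We construct two $n$-state nondeterministic automata with disjoint languages such that any weighted automaton, over any field, that is $1$ on the first language and $0$ on the second has $2^{\Omega(n)}$ states. Separating disjoint automata by an unambiguous one therefore costs $2^{\Theta(n)}$ states in the worst case. Colcombet had conjectured a polynomial cost, and the previous lower bound was $n^{\Omega(\log n)}$. An exponential bound also holds for unambiguous two-way separators that make a sublinear number of head reversals. Finally, requiring a string single-output filter never to crash can cost $2^{\Omega(\sqrt n)}$ states.
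\end{abstract}

\section{Introduction}

Automata theory has a long-standing way to restrain nondeterminism without giving it up: let the machine guess, but insist that at most one sequence of guesses succeed. Such \emph{unambiguous} automata can be exponentially smaller than deterministic ones. Because their behavior can be computed by counting paths, they also remain within reach of linear algebra~\cite{colcombet,schmidt}.

A different restraint has come from robotics. Combinatorial filters are finite transition systems that turn a stream of observations into a stream of estimates or actions~\cite{tovar}, and much effort has gone into making them small~\cite{okane}. Nondeterminism helps with this~\cite{zs21}. But, as Zhang and Shell~\cite{zs22} point out, a robot that reconsiders a choice cannot take back the actions it has performed. They therefore introduced \emph{string single-output} filters, in which a string may have any number of tracings so long as all of them give the same output. Their example shows that this class can save a state over deterministic filters. A much larger saving is known for the closely related self-verifying automata~\cite{jp}.

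That leaves the question of whether output commitment offers much beyond unambiguity. If all tracings give the same answer, all but one of them would seem to be redundant. For general nondeterministic automata, removing redundant runs is exponentially expensive~\cite{leung}. The proof, however, uses the rank of a matrix indexed by prefixes and suffixes, and commitment takes that argument away.

In the language of automata, the question is one of separation. Given two $n$-state nondeterministic automata (NFAs) with disjoint languages, how large must an unambiguous automaton be to accept all of the first language and none of the second? Colcombet~\cite{colcombet} conjectured that polynomial size suffices. G\"o\"os, Kiefer and Yuan~\cite{gky} refuted this with a lower bound of $n^{\Omega(\log n)}$, while the subset construction gives an upper bound of $2^n$. Their method cuts the input in two and applies communication complexity, and it can go no further. Across any one cut, the protocol of Aho, Ullman and Yannakakis~\cite{auy} separates the languages using $O(\log^2 n)$ bits.

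We show that the cost is exponential. Section~\ref{sec:family} builds two disjoint NFAs with $2h+2$ states each, and from them a string single-output filter with $4h+6$ states. Section~\ref{sec:size} proves that a weighted automaton separating the two NFAs, over any field, has at least $(3/2)^h$ states. It then obtains the same bound for every output simulator of the filter whose number of tracings grows subexponentially. The proof uses many cuts together. The matrix at each cut has entries that the separator is free to choose, and we overlap the matrices of different cuts so that these entries cancel.

Section~\ref{sec:rewind} lets the separator rewind over its input, and shows that exponentially many states are still needed if it reverses direction a sublinear number of times. Exponential bounds for deterministic machines with so few reversals are due to Sipser~\cite{sipser} and Kapoutsis~\cite{kapoutsis}, and the restriction on reversals has recently been removed~\cite{openai}. Those results start from general NFAs and have deterministic targets; ours starts from a committed filter and has a target that may guess. Section~\ref{sec:crash} turns to the strings on which a filter crashes, and shows that committing to an output on these as well can cost $2^{\Omega(\sqrt h)}$ states.

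\section{Basic definitions}

We recall the model of~\cite{zs22}, and then introduce the objects it will be compared with.

\begin{definition}[filter~\cite{saberifar}]
A \emph{filter} $\F$ is a finite directed graph whose edges carry letters of a finite alphabet $Y$, together with a set of initial states and a non-empty set of colors for each state.
\end{definition}

A \emph{tracing} of a string $w$ is a path that starts at an initial state and spells $w$. The strings with a tracing form the language $\Lang(\F)$, and all others \emph{crash}. We write $\Col(\F,w)$ for the set of all colors of the states at which tracings of $w$ end.

\begin{definition}[output simulating~\cite{okane}; string single-output~\cite{zs22}]
A filter $\F'$ \emph{output simulates} $\F$ if every $w\in\Lang(\F)$ satisfies $w\in\Lang(\F')$ and $\Col(\F',w)\subseteq\Col(\F,w)$. A filter $\F$ is \emph{string single-output} if $|\Col(\F,w)|=1$ for every $w\in\Lang(\F)$.
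\end{definition}

A simulator may do anything on strings that crash in $\F$. The corresponding freedom for automata is expressed as follows.

\begin{definition}[separation]
A \emph{problem} is a pair $P=(P^1,P^0)$ of disjoint non-empty languages over a common alphabet. An automaton \emph{separates} $P$ if it accepts every string of $P^1$ and no string of $P^0$.
\end{definition}

Our NFAs may have several initial states and have no $\varepsilon$-edges. An NFA is \emph{unambiguous} if no string has two accepting runs.

\begin{definition}[linear filter]
A \emph{linear filter}, or weighted automaton, of dimension $m$ over a field $\K$ consists of a row vector $\alpha\in\K^m$, a column vector $\beta\in\K^m$, and a matrix $\mu(y)\in\K^{m\times m}$ for each letter $y$. Its output on $w=y_1\cdots y_\ell$ is $\alpha\mu(w)\beta$, where $\mu(w)=\mu(y_1)\cdots\mu(y_\ell)$. It \emph{separates} $P$ if its output is $1$ on $P^1$ and $0$ on $P^0$. Its other outputs may be any elements of $\K$.
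\end{definition}

Counting accepting runs turns an unambiguous separator with $m$ states into a separating linear filter of dimension $m$.

\section{An example leading to the key family}
\label{sec:family}

\subsection{Expressions with one missing case}

Let $\Sigma$ consist of seven letters: the constants $\tr$ and $\fa$, the opening brackets $\langle$ and $\lceil$, the closing brackets $\rangle$ and $\rceil$, and the semicolon.

\begin{definition}[expression]
The letters $\tr$ and $\fa$ are \emph{expressions}, with $\val(\tr)=1$ and $\val(\fa)=0$. If $x$ and $y$ are expressions, then so are the following strings, with the values shown.
\[
\begin{array}{c@{\qquad}l}
\langle x\rangle \ \text{ and }\ \lceil x\rangle & \val(x)\\[1pt]
\langle x;y\rangle & \val(x)\vee\val(y)\\[1pt]
\lceil x;y\rceil & 0\\[1pt]
\langle x;y\rceil & \val(y)
\end{array}
\]
There is one exception: if $\val(x)=1$ and $\val(y)=0$, then $\langle x;y\rceil$ is not an expression. The \emph{height} of an expression is the depth to which its brackets nest.
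\end{definition}

Here is the intuition behind the exception. An ordinary automaton must give some answer on $\langle\tr;\fa\rceil$. Suppose it answers $1$. Then it has to evaluate $x$ in $\langle x;\fa\rceil$, as it does in $\lceil x\rangle$. The two evaluations cannot share states, because splicing them produces $\lceil x;\fa\rceil$, whose value does not depend on $x$. Suppose instead that it answers $0$. Then it has to evaluate $y$ in both $\langle\tr;y\rceil$ and $\langle\fa;y\rangle$. Splicing these produces $\langle\tr;y\rangle$, whose value does not depend on $y$. Either way, two copies of the evaluator for the next level appear to be needed. A filter that may crash on the missing case can make do with one.

\subsection{Two small automata and a string single-output filter}

Fix $h\ge1$. The NFA $\A_1$ has states $\In_1$, $\Out_1$ and $a_d,a'_d$ for $1\le d\le h$. The NFA $\A_0$ has states $\In_0$, $\Out_0$ and $b_d,b'_d$ for $1\le d\le h$. In $\A_v$ the initial state is $\In_v$ and the final state is $\Out_v$. These four states have \emph{depth} $0$. The states $a_d,a'_d,b_d,b'_d$ are \emph{counters} of depth $d$, and they serve to skip subexpressions.

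Table~\ref{tab:edges} lists all the edges. In its middle column, a counter keeps its name and changes only its depth.

\begin{table}[h]
\centering
\caption{The edges of $\A_1$ and $\A_0$.}
\label{tab:edges}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{c@{\quad}l@{\quad}l}
\hline
Letter & Every counter & Further edges\\
\hline
$\tr$ & $d\to d$ & $\In_1\to\Out_1$\\
$\fa$ & $d\to d$ & $\In_0\to\Out_0$\\
$\langle$ & $d\to d+1$ if $d<h$ & $\In_1\to\In_1$,\ \ $\In_0\to\In_0$,\ \ $\In_1\to a_1$\\
$\lceil$ & $d\to d+1$ if $d<h$ & $\In_1\to\In_1$,\ \ $\In_0\to\In_0$,\ \ $\In_0\to b_1$\\
$;$ & $d\to d$ if $d\ge2$ & $a_1\to\In_1$,\ \ $\Out_0\to\In_0$,\ \ $\Out_1\to a'_1$,\ \ $b_1\to b'_1$\\
$\rangle$ & $d\to d-1$ if $d\ge2$ & $\Out_1\to\Out_1$,\ \ $\Out_0\to\Out_0$,\ \ $a'_1\to\Out_1$\\
$\rceil$ & $d\to d-1$ if $d\ge2$ & $\Out_1\to\Out_1$,\ \ $\Out_0\to\Out_0$,\ \ $b'_1\to\Out_0$\\
\hline
\end{tabular}
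\end{table}

\begin{lemma}
\label{lem:accept}
$\A_v$ accepts every expression of value $v$ and height at most $h$.
\end{lemma}
\begin{proof}
A counter of depth $1$ returns to itself on any expression of height less than $h$. Indeed, its depth never exceeds $h$, and is at least $2$ whenever it reads a semicolon or a closing bracket.

Now use induction on the height. The cases $\tr$, $\fa$, $\langle x\rangle$ and $\lceil x\rangle$ are immediate. In the remaining cases there are five factors: the opening bracket, $x$, the semicolon, $y$, and the closing bracket. An accepting run is in the following states after these factors.
\[
\begin{array}{l@{\qquad}l}
\langle x;y\rangle\text{ with }\val(x)=1: & \In_1,\ \Out_1,\ a'_1,\ a'_1,\ \Out_1\\
\langle x;y\rangle\text{ or }\langle x;y\rceil\text{ with }\val(y)=1: & a_1,\ a_1,\ \In_1,\ \Out_1,\ \Out_1\\
\langle x;y\rangle\text{ or }\langle x;y\rceil\text{ with }\val(x)=\val(y)=0: & \In_0,\ \Out_0,\ \In_0,\ \Out_0,\ \Out_0\\
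\lceil x;y\rceil: & b_1,\ b_1,\ b'_1,\ b'_1,\ \Out_0
\end{array}
\]
This covers every expression.
\end{proof}

\begin{lemma}
\label{lem:disjoint}
No string of $\Sigma^*$, well formed or not, is accepted by both $\A_1$ and~$\A_0$.
\end{lemma}
\begin{proof}
We show that if one string reaches $p$ in $\A_1$ and $q$ in $\A_0$, then $(p,q)$ has one of four forms:
\begin{enumerate}
\item $(\In_1,\In_0)$;
\item $(a'_d,b'_d)$;
\item $(a_d,q)$ with $q$ of depth less than $d$;
\item $(p,b_d)$ with $p$ of depth less than $d$.
\end{enumerate}
The initial pair has form 1, and $(\Out_1,\Out_0)$ has none of these forms. So it is enough to check that reading a letter preserves the list.

From form 1, both automata can move only on an opening bracket. This leads to $(\In_1,\In_0)$, $(a_1,\In_0)$ or $(\In_1,b_1)$.

In form 2 the counters move together, except when $d=1$ and the letter is a semicolon or a closing bracket. In that case at least one of them has no edge.

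In forms 3 and 4, a constant changes neither depth. An opening bracket raises the larger depth by one and the smaller by at most one. If $d\ge2$, a semicolon fixes the deeper counter and leaves the other state at depth less than $d$, while a closing bracket takes the deeper counter to depth $d-1$ and the other state to depth less than $d-1$. If $d=1$, the deeper counter has no edge on a closing bracket. The only moves on a semicolon are then $(a_1,\Out_0)\to(\In_1,\In_0)$ and $(\Out_1,b_1)\to(a'_1,b'_1)$.
\end{proof}

Let $P_h$ be the problem in which $P_h^v$ is the language accepted by $\A_v$.

To obtain a filter $\F_h$, place $\A_1$ and $\A_0$ side by side, keep their initial states, and color all their states white. Add a letter $\#$ and two states $r_1$ and $r_0$, with $r_v$ colored $v$. Put a $\#$-edge from the final state of $\A_v$ to $r_v$. Finally, give each $r_v$ a copy of every $\Sigma$-edge that leaves an initial state of either automaton.

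\begin{lemma}
\label{lem:filter}
$\F_h$ has $4h+6$ states and is string single-output. If $w_1,\dots,w_k$ lie in $P_h^1\cup P_h^0$ and $w_k\in P_h^v$, then $\Col(\F_h,w_1\#\cdots w_k\#)=\{v\}$.
\end{lemma}
\begin{proof}
A string that does not end in $\#$ reaches only white states. One that does can reach only $r_1$ and $r_0$, and it reaches $r_v$ only if $\A_v$ accepts its last block. By Lemma~\ref{lem:disjoint}, this holds for at most one $v$. The second claim follows by joining accepting runs end to end.
\end{proof}

The same construction turns any two disjoint NFAs into a string single-output filter, at a cost of two states.

\section{Size of linear filters and of filters with few tracings}
\label{sec:size}

\subsection{Linear filters}

The intuition in Section~\ref{sec:family} is not yet a proof. A separator may fill in the missing case differently for different subexpressions, and a linear filter may fill it in with any field element. We deal with all of these choices at once, by making the missing case cancel.

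The argument is modeled on lower bounds for tensors, where one arranges slices of the tensor into a block matrix and takes its rank. The factor $3/2$ recalls Strassen's bound~\cite{strassen} and the Koszul flattenings that generalize it~\cite{lo}.

Fix a linear filter $(\alpha,\mu,\beta)$ of dimension $m$ over $\K$. Let $R$ be the ring of formal $\K$-linear combinations of strings in $\Sigma^*$, multiplied by concatenation, and extend $\mu$ to $R$ linearly. For a matrix $E$ over $R$, let $\mu(E)$ be the block matrix obtained by applying $\mu$ to each entry, and let $\rk E$ be the rank of $\mu(E)$. Since $\mu$ respects sums and products of matrices,
\begin{equation}
\label{eq:rank}
\rk(E\pm E')\le\rk E+\rk E',\qquad \rk(UEV)\le\rk E .
\end{equation}
Extend $\val$ linearly to combinations of expressions, and entrywise to matrices of such combinations.

\begin{definition}[test]
A \emph{test of height $j$ and order $d$} is a $d\times d$ matrix $E$ over $R$ such that
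\begin{enumerate}
\item each entry is a linear combination of expressions of height at most $j$;
\item the coefficients in each entry sum to zero; and
\item $\val(E)$ is the identity matrix.
\end{enumerate}
Its \emph{cost} is $(\rk E)/d$.
\end{definition}

\begin{lemma}[each level reduces the cost by a third]
\label{lem:step}
If there is a test of height $j$ and cost $c$, then there is a test of height $j+1$ and cost at most $2c/3$.
\end{lemma}
\begin{proof}
Let $E$ be the given test and $d$ its order. Put $X=E\otimes I_d$ and $Y=I_d\otimes E$. After reordering rows and columns, each of these consists of $d$ diagonal copies of $E$. Hence $\rk X=\rk Y=cd^2$.

In what follows, a letter stands for that letter times the identity matrix $I$ of order $d^2$, and juxtaposition is matrix multiplication. For example, the entry of $\langle X;Y\rceil$ in row $(i,k)$ and column $(i',k')$ is $\langle E_{ii'};E_{kk'}\rceil$.

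Form two block matrices, one factoring through $X$ and the other through $Y$:
\begin{align*}
G_1&=\begin{pmatrix}\lceil\\ \langle\end{pmatrix}\,X\,
     \begin{pmatrix}\,\rangle&\quad;Y\rceil\,\end{pmatrix}
   =\begin{pmatrix}\lceil X\rangle&\ \lceil X;Y\rceil\\
                   \langle X\rangle&\ \langle X;Y\rceil\end{pmatrix},\\[4pt]
G_2&=\begin{pmatrix}\langle X;\\ \langle\fa;\end{pmatrix}\,Y\,
     \begin{pmatrix}\,\rceil&\quad\rangle\,\end{pmatrix}
   =\begin{pmatrix}\langle X;Y\rceil&\ \langle X;Y\rangle\\
                   \langle\fa;Y\rceil&\ \langle\fa;Y\rangle\end{pmatrix}.
\end{align*}
By~\eqref{eq:rank}, both $\rk G_1$ and $\rk G_2$ are at most $cd^2$. The only block that can contain a non-expression is $\langle X;Y\rceil$, and it occurs in both matrices. Place $G_1$ in the upper left of a $3\times3$ block matrix and subtract $G_2$ from the lower right. That block cancels, leaving
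\[
G=\begin{pmatrix}
\lceil X\rangle&\ \lceil X;Y\rceil&0\\
\langle X\rangle&0&\ -\langle X;Y\rangle\\
0&\ -\langle\fa;Y\rceil&\ -\langle\fa;Y\rangle
\end{pmatrix}.
\]
This matrix has order $3d^2$, and $\rk G\le 2cd^2$. Its entries are combinations of expressions of height at most $j+1$. Their coefficients sum to zero, because the sum of coefficients is multiplicative and every non-zero entry has an entry of $E$ as a factor.

It remains to compute $\val(G)$. The blocks $\lceil X\rangle$, $\langle X\rangle$, $\langle\fa;Y\rceil$ and $\langle\fa;Y\rangle$ have value $I$, and $\lceil X;Y\rceil$ has value $0$. For expressions $x$ and $y$,
\[
\val(\langle x;y\rangle)=\val(x)+\val(y)-\val(x)\val(y).
\]
When $x$ and $y$ are replaced by combinations whose coefficients sum to zero, the first two terms contribute nothing. So $\langle X;Y\rangle$ has value $-\val(E)\otimes\val(E)=-I$, and
\[
\val(G)=\begin{pmatrix}I&0&0\\ I&0&I\\ 0&\ -I&\ -I\end{pmatrix}.
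\]
This is invertible over every field, since the $3\times3$ matrix of coefficients has determinant $1$. Therefore $\val(G)^{-1}G$ is a test of height $j+1$, and its cost is at most $2cd^2/(3d^2)$.
\end{proof}

\begin{theorem}[linear separation is exponential]
\label{thm:linear}
Over any field, every linear filter that separates $P_h$ has dimension at least $(3/2)^h$.
\end{theorem}
\begin{proof}
Let $m$ be the dimension. The $1\times1$ matrix with entry $\tr-\fa$ is a test of height $0$ and cost at most $m$. Applying Lemma~\ref{lem:step} $h$ times gives a test $E$ of height $h$, some order $d$, and cost at most $(2/3)^hm$. By Lemma~\ref{lem:accept}, the filter outputs $\val(w)$ on each expression $w$ that occurs in $E$. Hence
\[
(I_d\otimes\alpha)\,\mu(E)\,(I_d\otimes\beta)=\val(E)=I_d .
\]
So $\rk E\ge d$, and thus $1\le(2/3)^hm$.
\end{proof}

\begin{corollary}
\label{cor:ufa}
For every even $n\ge4$ there are two $n$-state NFAs over seven letters, with disjoint languages, such that every unambiguous separator has at least $(3/2)^{n/2-1}$ states. The worst-case size of a smallest unambiguous separator of two disjoint $n$-state NFAs is $2^{\Theta(n)}$, already over two letters.
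\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:linear} with $n=2h+2$. For two letters, encode each letter of $\Sigma$ by three bits. This multiplies the sizes of $\A_1$ and $\A_0$ by at most seven. A linear filter separating the encoded languages gives one of the same dimension separating $P_h$, by multiplying the three matrices of each code word. The upper bound comes from determinizing the first NFA.
\end{proof}

\subsection{Filters with few tracings}

An output simulator might use several tracings without using very many. To cover this case we apply Theorem~\ref{thm:linear} inside one strongly connected component. Passing from unambiguous to polynomially ambiguous automata by iterating a language is an idea from~\cite{hskks,leung}.

We use a standard fact: every non-empty finite semigroup $S$ has an idempotent $e$ such that $eSe$ is a group with identity $e$. Any idempotent in the minimal ideal will do~\cite{pin}. We call such an $e$ a \emph{minimal idempotent}.

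\begin{lemma}
\label{lem:few}
Let $P$ be a problem, let $\#$ be a new letter, and put $T=(P^1\#)^*$. Suppose that an $m$-state NFA accepts every non-empty string of $T$ and no string of $TP^0\#\,T$. Then at least one of the following holds.
\begin{enumerate}
\item There are $u,v,u'\in T$ such that $uv^ku'$ has at least $2^k$ accepting runs for every $k$.
\item A linear filter of dimension $m$ over $\mathbb{Q}$ separates $P$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mu(w)_{pq}$ be the number of paths from $p$ to $q$ that spell $w$. Call a state \emph{useful} if a string of $T$ leads to it from an initial state and a string of $T$ leads from it to a final state. Partition the useful states into classes of mutual reachability under strings of $T$. For a class $C$, let $\mu_C(w)$ be the $C\times C$ submatrix of $\mu(w)$. Then $\mu_C(ww')=\mu_C(w)\mu_C(w')$ for $w,w'\in T$, because a path between states of $C$ is still in $C$ after $w$.

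Suppose some $\mu_C(w)$ with $w\in T$ has an entry of at least $2$. Appending a return path gives two cycles that start at the same useful state and spell the same $v\in T$. This is the first alternative. So assume that each $\mu_C(T)$ consists of $0/1$ matrices, and hence is a finite monoid.

For some $C$, this monoid does not contain the zero matrix. Otherwise, by concatenation, there is a non-empty $z\in T$ with $\mu_C(z)=0$ for every $C$. An accepting run on $z^m$ is in a useful state at each of the $m+1$ boundaries of the copies of $z$. Two of these states coincide, so $\mu_C(z^k)\ne0$ for some $C$ and some $k\ge1$, a contradiction.

Fix such a $C$ and a minimal idempotent $e$ of $\mu_C(T)$. Let $H$ be the sum of the elements of the group $e\mu_C(T)e$, and let $r$ be the order of that group. The summands are non-negative and non-zero, so some entry $H_{pq}$ is positive. For $w\in P^1$,
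\[
H\mu_C(w\#)H=H\bigl(e\mu_C(w\#)e\bigr)H=H^2=rH.
\]
For $w\in P^0$ we have $\mu_C(w\#)=0$, since otherwise a string of $TP^0\#\,T$ would be accepted. Let $\alpha$ be row $p$ of $H$ and let $\gamma$ be column $q$, both padded with zeros outside $C$. With $\beta=\mu(\#)\gamma/(rH_{pq})$, the linear filter $(\alpha,\mu,\beta)$ separates $P$.
\end{proof}

\begin{theorem}[small simulators have exponentially many tracings]
\label{thm:tracings}
Let $\F'$ be any filter that output simulates the $(4h+6)$-state string single-output filter $\F_h$. If $\F'$ has fewer than $(3/2)^h$ states, then there are strings $u,v,u'$ such that, for every $k$, the string $uv^ku'$ lies in $\Lang(\F_h)$ and has at least $2^k$ tracings in~$\F'$.
\end{theorem}
\begin{proof}
Delete from $\F'$ every state that bears the color $0$, and make all remaining states final. Let $T=(P_h^1\#)^*$. By Lemma~\ref{lem:filter}, a string of $T$ lies in $\Lang(\F_h)$ and none of its prefixes has output $0$. It therefore has a tracing in $\F'$, and that tracing avoids the deleted states. On the other hand, every tracing in $\F'$ of a string of $TP_h^0\#$ ends in a deleted state. So the resulting NFA meets the hypotheses of Lemma~\ref{lem:few}. Theorem~\ref{thm:linear} excludes the second alternative, and the first is the claim.
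\end{proof}

\section{Size of separators that rewind}
\label{sec:rewind}

One reading of nondeterminism discussed in~\cite{zs22} has the robot store its observations and go back over them. We model this by a \emph{two-way automaton}: a nondeterministic finite control with a read-only head on a tape that holds the input between two end markers. The head starts on the left marker and moves one cell at each step. A run is accepting if it ends on a marker in a final state. A \emph{reversal} takes place at a cell when the head leaves that cell on the side from which it entered.

\begin{definition}[sparing]
A two-way automaton that separates $P$ is \emph{sparing} if, on the strings of length $\ell$ in $P^1$, it has $2^{o(\ell)}$ accepting runs, at least one of which makes $o(\ell)$ reversals.
\end{definition}

In particular, an unambiguous automaton that reverses only at the markers is sparing. Its accepting run cannot repeat a configuration, so the number of passes is bounded independently of the input.

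We shall remove the rewinding in two steps, by applying the following operations to the problem. This plan follows the hardness propagation of Kapoutsis, Kr\'alovi\v{c} and M\"omke~\cite{kkm}, with minimal idempotents in the role of Sipser's generic strings~\cite{sipser}.

\begin{definition}[iterated problems]
Let $P$ be a problem over $\Gamma$, and let $\#\notin\Gamma$. A \emph{list} is a string $w_1\#\cdots w_k\#$ with $k\ge0$ and with \emph{items} $w_i\in\Gamma^*$. The problems $\All(P)$ and $\Some(P)$ consist of the following non-empty lists.
\[
\begin{array}{r@{\ }l@{\qquad}r@{\ }l}
\All(P)^1:&\text{every item is in }P^1, & \All(P)^0:&\text{some item is in }P^0,\\
\Some(P)^1:&\text{some item is in }P^1, & \Some(P)^0:&\text{every item is in }P^0.
\end{array}
\]
\end{definition}

Either operation adds at most three states to each of the two NFAs. For `every item', the NFA restarts after each $\#$ and needs one new final state. For `some item', it needs a new final state and two states that skip the other items.

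In this section, for a graph with $m$ vertices and letters on its edges, $\nu(w)_{pq}$ is the number of paths from $p$ to $q$ that spell $w$, capped at $2$. With arithmetic capped in the same way, $\nu$ is multiplicative and has finitely many values. We say that $w$ \emph{joins} $(p,q)$ if $\nu(w)_{pq}>0$. If $e=\nu(z)$ is idempotent, then
\begin{equation}
\label{eq:loop}
e_{pq}>0\quad\Longrightarrow\quad e_{px},\ e_{xx},\ e_{xq}>0\ \text{ for some vertex }x.
\end{equation}
To see this, write $e=e^{m+2}$ and find a repetition among the $m+1$ intermediate vertices. If moreover $e_{pq}=1$, then $e_{xx}=1$, because $e=e^3$.

\begin{lemma}
\label{lem:all}
Suppose that a sparing two-way automaton $\M$ with $s$ states separates $\All(Q)$, where the items are terminated by $\$$. Then there are a graph with $2s$ vertices and a set $W$ of pairs of vertices such that:
\begin{enumerate}
\item[(i)] $\nu(y\$)_{pq}\le1$ for all $y\in Q^1$ and $(p,q)\in W$;
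\item[(ii)] for all $y\in Q^1$ and $y'\in Q^0$, some pair in $W$ is joined by $y\$$ and not by $y'\$$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take the disjoint union of the graph of right moves of $\M$ and the reversed graph of its left moves. The paths spelling a non-empty string $w$ correspond to the ways in which $\M$ can cross $w$, in either direction, without a reversal.

Let $e$ be a minimal idempotent of $S=\nu(\All(Q)^1)$, and choose $z\in\All(Q)^1$ with $\nu(z)=e$. Call a vertex $x$ \emph{simple} if $e_{xx}=1$. Put $(p,q)$ in $W$ if, for some simple $x$, strings of $(Q^1\$)^*$ join $(x,p)$ and $(q,x)$.

If (i) failed, there would be a simple $x$ and $g\in S$ with $g_{xx}=2$. Every positive power of $ege$ would then have entry $2$ at $(x,x)$. One of these powers is $e$, which is a contradiction.

Suppose that (ii) fails for $y$ and $y'$. Choose $k\ge1$ with $(e\,\nu(y\$)\,e)^k=e$, and put $w=z(y\$z)^k$ and $w'=z(y'\$z)^k$. Since $\nu(w)=e$, each simple $x$ has a path to itself spelling $w$. The endpoints of each $y\$$ segment of this path form a pair in $W$, which $y'\$$ also joins. So $w'$ joins $(x,x)$. By~\eqref{eq:loop}, the string $zw'z$ joins every pair $(p,q)$ with $e_{pq}=1$.

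Since $\M$ is sparing, for large $K$ it has fewer than $2^K$ accepting runs on $z^{2K}$, and one of them has at most $K$ reversals. Fix that run. At least $K$ copies of $z$ contain none of its reversals, and each visit to such a copy is a crossing described by a pair $(p,q)$ with $e_{pq}>0$. If each of these copies had a crossing with $e_{pq}=2$, then rerouting those crossings independently would give $2^K$ accepting runs. So in one of these copies every crossing has $e_{pq}=1$. Replace that copy by $zw'z$. All its crossings can still be made, so $\M$ accepts a list with the item $y'$. This contradicts separation.
\end{proof}

Property (ii) distinguishes strings only two at a time, with a witness that depends on both. The next lemma turns it into a single separator.

\begin{lemma}
\label{lem:some}
Suppose that a graph with $m$ vertices and a set $W$ satisfy (i) and (ii) for $Q=\Some(P)$. Then $P$ is separated by an NFA that has at most $m^5$ states and at most $m^3$ accepting runs on any string.
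\end{lemma}
\begin{proof}
Let $\Gamma$ be the alphabet of $P$, and let $\#$ terminate the items of $Q$. Lists in this proof are lists over $\Gamma$. Take a minimal idempotent $e$ of $\nu(Q^0)$, and $z\in Q^0$ with $\nu(z)=e$. Call a vertex $x$ a \emph{loop} if $e_{xx}>0$.

A pair of loops $(x,x')$ is \emph{exposed} if there are $(p,q)\in W$ and lists $v,v'$ with $vv'\in Q^1$ such that $v$ joins $(p,x)$ and $v'\$$ joins $(x',q)$. For any list $w$, the string $vwv'$ is again in $Q^1$. So (i) gives:
\begin{equation}
\label{eq:exposed}
\text{if $(x,x')$ is exposed, no list is spelled by two paths from $x$ to $x'$.}
\end{equation}
For $u\in\Gamma^*$, put $\hat u=z\,u\#\,z$, and let $J(u)$ be the set of exposed pairs joined by $\hat u$. A \emph{fork} is a set of two distinct exposed pairs with the same first component or the same second component. We claim that $J(u)$ contains no fork when $u\in P^0$, and contains one when $u\in P^1$. Write $g=\nu(\hat u)$, so that $eg=ge=g$.

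Let $u\in P^0$. Then $g$ has an inverse $\bar g$ in the group $e\,\nu(Q^0)\,e$. Fix a loop $x$. From $e=g\,e\,\bar g$ and~\eqref{eq:loop}, there is a loop $x_1$ with $g_{xx_1}>0$ and $\bar g_{x_1x}>0$. If $(x,x')\in J(u)$, then $e_{x_1x'}\ge\bar g_{x_1x}\,g_{xx'}>0$. The list $\hat u\,z\,z$ is therefore spelled by both
\[
x\to x_1\to x_1\to x'\qquad\text{and}\qquad x\to x_1\to x'\to x'.
\]
By~\eqref{eq:exposed}, $x'=x_1$. Thus the first component of a pair in $J(u)$ determines the second. The mirror argument, using $e=\bar g\,e\,g$ and the list $z\,z\,\hat u$, shows that the second determines the first.

Now let $u\in P^1$, and put $k=(m+1)!$. By (ii), some $(p,q)\in W$ is joined by $z\hat u^kz\$$ and not by $z\$$. In the product $eg^ke$, insert a factor $e$ before, between and after the copies of $g$, and apply~\eqref{eq:loop} to each inserted factor. This gives loops $x_0,\dots,x_k$ such that $z$ joins $(p,x_0)$, $\hat u$ joins each $(x_{i-1},x_i)$, and $z\$$ joins $(x_k,q)$. Since $k\ge2$, each $(x_{i-1},x_i)$ is exposed, and so lies in $J(u)$. If $J(u)$ had no fork, it would be a partial injection. The sequence $x_0,\dots,x_k$ would then be periodic with period at most $m$, giving $x_k=x_0$. But then $zz\$$, and hence $z\$$, would join $(p,q)$. This proves the claim.

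For an exposed pair $(x,x')$, make the graph into an NFA over $\Gamma$. Its initial states are the vertices to which $z$ leads from $x$, and its final states are those from which $\#z$ leads to $x'$. It accepts $u$ exactly when $(x,x')\in J(u)$, and it is unambiguous by~\eqref{eq:exposed}. For each fork, take the product of its two NFAs. There are at most $m^3$ forks, and the disjoint union of these products is the required separator.
\end{proof}

\begin{theorem}[sparing separators are exponential]
\label{thm:rewind}
The problem $\All(\Some(\All(P_h)))$ is given by two NFAs over ten letters, with at most $2h+11$ states each. Every sparing two-way automaton that separates it has at least $\frac12(3/2)^{h/5}$ states.
\end{theorem}
\begin{proof}
Each of the three operations adds one letter and at most three states. Let the separator have $s$ states. Lemmas~\ref{lem:all} and~\ref{lem:some} give an NFA with at most $(2s)^5$ states that separates $\All(P_h)$ and has boundedly many accepting runs. By Lemma~\ref{lem:few} and Theorem~\ref{thm:linear}, $(2s)^5\ge(3/2)^h$.
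\end{proof}

By the remark after Lemma~\ref{lem:filter}, this problem too is solved by a string single-output filter with $4h+O(1)$ states.

\section{Differences between filters that crash and filters that do not}
\label{sec:crash}

Call a filter \emph{crash-free} if its language is all of $Y^*$. A deterministic filter can be made crash-free at no cost, by adding a self-loop wherever an edge is missing. Under output commitment the situation is quite different. To see why, we use two published results.
\begin{enumerate}
\item If the ones of a Boolean matrix are covered by $m\ge2$ all-one submatrices, and its zeros by $m$ all-zero submatrices, then its deterministic communication complexity is $O(\log^2m)$~\cite{auy}. Its rank is therefore $m^{O(\log m)}$.
\item If $f:Y^*\to\mathbb{Q}$ and the matrix with entry $f(uv)$ in row $u$ and column $v$ has finite rank $r$, then $f$ is the output of a linear filter of dimension $r$~\cite{cp,fliess}.
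\end{enumerate}

\begin{lemma}
\label{lem:total}
Let $\F$ be a crash-free string single-output filter with $m\ge2$ states, and let $c$ be a color. Some linear filter over $\mathbb{Q}$ of dimension $m^{O(\log m)}$ outputs $1$ on the strings with output $c$ in $\F$, and $0$ on all others.
\end{lemma}
\begin{proof}
Let $f$ be the function to be computed. Its matrix has finitely many distinct rows and columns. For each state $p$, take the rows $u$ that reach $p$, and the columns $v$ that lead from $p$ to a state of color $c$. This submatrix is all-one, because $\F$ is string single-output. The same rows, with the columns that lead from $p$ to a state of another color, give an all-zero submatrix. Since no string crashes, these submatrices cover the matrix. Now apply the two results above.
\end{proof}

\begin{theorem}[the cost of committing everywhere]
\label{thm:crash}
Every crash-free string single-output filter that output simulates $\F_h$ has $2^{\Omega(\sqrt h)}$ states.
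\end{theorem}
\begin{proof}
Let it have $m$ states. Apply Lemma~\ref{lem:total} with the color $1$, and replace $\beta$ by $\mu(\#)\beta$. By Lemma~\ref{lem:filter}, the resulting linear filter separates $P_h$. Theorem~\ref{thm:linear} gives $m^{O(\log m)}\ge(3/2)^h$.
\end{proof}

Lemma~\ref{lem:total} also shows that the missing case in our expressions is essential. The pair of languages in~\cite{gky} is complementary, and every complementary pair of $n$-state NFAs has a linear separator of dimension $n^{O(\log n)}$. An exponential bound like that of Theorem~\ref{thm:linear} can hold only when some strings belong to neither language.

\section{Summary and Conclusion}

Tracings that agree on every output can still be indispensable. We have given string single-output filters for which any simulator with subexponentially many tracings must be exponentially larger. The same is true of linear filters over any field and, for a related family, of sparing two-way automata. For automata, this determines the worst-case cost of unambiguous separation up to the constant in the exponent. The saving over linear filters depends on the freedom to crash, which output simulation provides.

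Three questions are not answered here. We do not know whether crash-free string single-output filters always have unambiguous equivalents of quasi-polynomial size; by Lemma~\ref{lem:total}, a bound on linear dimension cannot show otherwise. We do not know whether Theorem~\ref{thm:rewind} holds without its restriction on reversals. And the worst-case cost of making an $n$-state string single-output filter crash-free is located only between $2^{\Omega(\sqrt n)}$ and $2^n$.

\end{document}
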